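# On the cluster points of exact penalty trust region algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** On a bounded run, Yuan's $L_\infty$ penalty trust region algorithm has at least one cluster point that is stationary in a generalized sense. We study whether this can be improved to every cluster point. Let the algorithm use a sufficient decrease test, and let it never reduce the radius after an accepted step. We show that, with a constant positive definite model matrix, no deterministic rule for the penalty parameter gives the improvement. For every such rule there is a $C^\infty$ problem, with three variables and one constraint, on which all steps are accepted and some cluster point is neither a Fritz John point nor an infeasible stationary point. For Yuan's rule, with bounded and uniformly positive definite matrices, such cluster points are excluded by a Łojasiewicz inequality with exponent less than one. Analytic constraints satisfy this inequality, and exponent one is not sufficient. Two polynomial examples show that uniform positive definiteness cannot be dropped, and that the iterates need not converge even with identity matrices.

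*Mathematics Subject Classification:* 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns algorithms for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

$$\text{subject to}\quad c_i(x)=0\ \ (i\le m_e),\qquad c_i(x)\ge 0\ \ (m_e<i\le m), \tag{1.2}$$

when neither feasibility nor a constraint qualification is assumed.

Fletcher [9] and Burke [4] apply trust region methods to an exact penalty function for (1.1)–(1.2). Yuan [13] gives a rule for the penalty parameter $\sigma_k$ that needs no auxiliary subproblem. He proves that a bounded sequence of iterates has a cluster point of one of three types: a Kuhn–Tucker point, an infeasible stationary point, or a singular stationary point. At the start of Sect. 5 of [13] this result is read as a statement about an arbitrary cluster point.

More elaborate rules have been proposed since, for example by Byrd, Lopez-Calva and Nocedal [7] and by Burke, Curtis and Wang [5]. When $\sigma_k\to\infty$ and the iterates approach feasibility, these analyses also identify only certain cluster points, although the stronger reading appears in informal summaries such as [6, Sect. 4]. For a related method, Facchinei, Kungurtsev, Lampariello and Scutari [8] obtain one stationary cluster point in general, and stationarity of all cluster points under a constraint qualification. Bolte and Pauwels [3] prove convergence of the whole sequence for penalty SQP methods on semi-algebraic problems, again under a constraint qualification.

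In unconstrained optimization the difference between "some" and "every" depends on the acceptance test. If any decrease is accepted, non-stationary cluster points can occur [14]. If a fixed fraction of the predicted decrease is required, they cannot [11]. One might therefore expect a sufficient decrease test and a well chosen penalty rule to settle the constrained case.

Our main result is that they do not. Fix a positive definite model matrix and any acceptance threshold below one. Then every deterministic penalty rule produces a non-stationary cluster point on some $C^\infty$ problem (Theorem 4.1). The rule may solve auxiliary problems, use derivatives of any order, remember the whole run and decrease $\sigma_k$. We know of no earlier counterexample that applies to all rules.

We then determine what can be recovered for Yuan's rule. Suppose that the matrices are bounded and uniformly positive definite, and that a Łojasiewicz inequality holds with exponent $\alpha<1$. Then every cluster point of a bounded run is a Fritz John point or an infeasible stationary point. For equality constraints it is of one of Yuan's three types (Theorem 5.5). This fails for $\alpha=1$ (Corollary 5.6). It also fails for polynomial data if the matrices are only bounded and positive definite (Theorem 6.1). Finally, it cannot be strengthened to convergence of the iterates (Theorem 6.2).

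The construction for Theorem 4.1 is a resisting oracle in the sense of Nemirovski and Yudin [10]. Andreani, Martínez and Svaiter [1] used a Łojasiewicz inequality to control products of multipliers and constraint values, and we use the same idea to obtain summability. Tao [12] recently gave examples of non-convergence for a variable smoothing method. They have $C^{1,1}$ data, whereas Theorem 6.2 has polynomial data.

Sections 2 and 3 describe the algorithm and the notions of stationarity. The main example is in Sect. 4, the positive results are in Sect. 5, and the polynomial examples are in Sect. 6.

## 2. The algorithm

Let $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. For $y\in\mathbb R^m$, let $y^-$ be obtained by replacing $y_i$ with $\min\{y_i,0\}$ for $i>m_e$. Put

$$v(x)=\|c(x)^-\|_\infty,\qquad \ell(x,d)=\|(c(x)+A(x)^Td)^-\|_\infty,\qquad P_\sigma=f+\sigma v .$$

We write $f_k,g_k,v_k$ for values at $x_k$. The trial step $s_k$ is a global solution of

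$$\min_{\|d\|_\infty\le\Delta_k}\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd+\sigma_k\ell(x_k,d). \tag{2.1}$$

The predicted reduction and the ratio are

$$\mathrm{Pred}_k=\phi_k(0)-\phi_k(s_k),\qquad r_k=\frac{P_{\sigma_k}(x_k)-P_{\sigma_k}(x_k+s_k)}{\mathrm{Pred}_k}. \tag{2.2}$$

**Algorithm 2.1.**

*Step 1.* Choose $x_1$, $\Delta_1>0$ and $\eta\in(0,1)$. Set $k=1$.

*Step 2.* Choose a symmetric $B_k$ and $\sigma_k>0$, and solve (2.1). If $\mathrm{Pred}_k=0$, take $s_k=0$ and $r_k=1$.

*Step 3.* If $r_k\ge\eta$, set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\ge\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\|s_k\|_\infty/4$.

*Step 4.* Increase $k$ by one and return to Step 2.

A *penalty rule* is any deterministic way of choosing $\sigma_k$, and the radii left free in Step 3, from the information available at that time. For $\sigma_k$ this consists of the earlier iterations, together with the values and all derivatives of $f$ and $c$ at $x_1$ and at $x_i+s_i$ for $i<k$.

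*Yuan's rule* starts from $\sigma_1,\delta_1>0$. It sets $(\sigma_{k+1},\delta_{k+1})=(2\sigma_k,\delta_k/4)$ if

$$\mathrm{Pred}_k<\delta_k\sigma_k\min\{\Delta_k,v_k\}, \tag{2.3}$$

and keeps both numbers otherwise. Thus $\delta_k\sigma_k^2$ is constant. We apply the test at every iteration, as the proof of [13, Theorem 4.5] assumes.

The algorithm printed in [13] accepts every step with $r_k>0$. On a run with $r_k\ge0.1$ and $s_k\neq0$ for all $k$, it is an instance of Algorithm 2.1. It stops if $s_k=0$, which may happen at an infeasible minimizer of $P_{\sigma_k}$. We continue instead, so that the rule can respond.

## 3. Stationary points

For an infeasible $x$ define

$$\theta(x)=1-\min_{\|d\|_\infty\le v(x)}\frac{\ell(x,d)}{v(x)} . \tag{3.1}$$

This function is continuous on the infeasible set. If $m=1$, then $\theta(x)=\min\{1,\|\nabla c(x)\|_1\}$. The three types of [13] can be expressed as follows.

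**Definition 3.1.** A point $\bar x$ is *stationary* if it is one of the following:

1. a *Kuhn–Tucker point*: $v(\bar x)=0$, and $g(\bar x)^Td\ge0$ whenever $\ell(\bar x,d)=0$;
2. an *infeasible stationary point*: $v(\bar x)>0$ and $\theta(\bar x)=0$;
3. a *singular stationary point*: $v(\bar x)=0$, and $\theta(y_i)\to0$ for some infeasible points $y_i\to\bar x$.

The Mangasarian–Fromovitz condition (MFCQ) holds at a feasible point if the equality constraint gradients are linearly independent and some $d$ satisfies the linearized constraints with all inequalities strict. We call $\bar x$ *weakly stationary* if it is of type 1 or 2, or if it is feasible and MFCQ fails. A feasible point is weakly stationary exactly when it is a Fritz John point.

Under MFCQ the linearized constraints at nearby points $x$ have solutions of norm $O(v(x))$, so $\theta$ stays away from zero. Hence stationary points are weakly stationary.

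We say that a run has *exponent* $\alpha>0$ if there are $\kappa,v_0>0$ such that

$$\theta(x_k)\ge\kappa v_k^{\alpha}\qquad\text{whenever } 0<v_k\le v_0 . \tag{3.2}$$

**Lemma 3.2.** *If the $c_i$ are real analytic, then every bounded run has an exponent $\alpha<1$.*

*Proof.* By [2, Theorem 3.1], a continuous subanalytic function $v$ satisfies, near each critical point $\bar y$,
$$\|\xi\|_2\ge\kappa_1|v(y)-v(\bar y)|^\alpha$$
for all limiting subgradients $\xi\in\partial v(y)$, with some $\kappa_1>0$ and $\alpha\in(0,1)$. Our $v$ is such a function, and its zeros are critical points.

Let $K$ be a compact ball containing the unit balls about all iterates. By compactness, one inequality $\|\xi\|_2\ge\kappa_1v(y)^\alpha$ holds at all $y\in K$ where $v(y)$ is small. Let $L\ge1$ be a Lipschitz constant of $v$ on $K$.

For small $v_k>0$ put $\rho=v_k/(2L)$ and $a=\frac12\kappa_1(v_k/2)^\alpha$. Let $y$ minimize $v(y)+a\|y-x_k\|_2$ subject to $\|y-x_k\|_2\le\rho$. On this ball $v_k/2\le v\le 3v_k/2$. At an interior minimizer $v$ would have a subgradient of norm at most $a$, which is impossible. Hence $y$ is on the boundary, and $v(y)\le v_k-a\rho$.

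It follows that $\ell(x_k,y-x_k)\le v_k-a\rho+O(\rho^2)$. Therefore $\theta(x_k)\ge a/(2L)-O(v_k)$, which gives (3.2). □

## 4. An example for every penalty rule

**Theorem 4.1.** *Let $\eta\in(0,1)$, $\Delta_1>0$ and a positive definite $B\in\mathbb R^{3\times3}$ be given. Let $m=1$, the constraint being either an equality or an inequality. There are $f\in C^\infty(\mathbb R^3)$ and $x_1$ with the following property.*

*For every penalty rule there is $c\in C^\infty(\mathbb R^3)$ such that Algorithm 2.1 with $B_k=B$ generates a bounded run on which one of the following holds:*

*(i) all cluster points are infeasible, and none is weakly stationary;*

*(ii) there is a feasible cluster point at which $\nabla f$ and $\nabla c$ are linearly independent, and which is therefore not weakly stationary.*

*On this run every step is accepted, $\liminf r_k\ge1$, the trust region bound is never active, and $\nabla c(x_k)\ne0$ for all $k$. The run has exponent $1$.*

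The iterates will travel around a square whose corners are minimizers of $f$. At each corner they meet a violated constraint, which is too small for the current $\sigma_k$ to reject the step. To remove the violation they must climb along the next side. They then descend through regular points to the next corner. A third variable decreases on each side, which leaves room to define $c$ afresh.

*Proof.* Substitute $x=\lambda B^{-1/2}\tilde x$ and divide $f$ and $c$ by $\lambda^2$. This replaces $B$ by $I$ and preserves $r_k$. All steps below are accepted and have Euclidean length at most 14. For small $\lambda$ they therefore lie strictly inside the trust region. So we may take $B=I$ and ignore the bound in (2.1).

*The objective function.* Choose an even $F\in C^\infty(\mathbb R)$ with $F''\le1$, with $-1\le F'\le0$ on $[0,10]$, and with

$$F'=-1\ \text{ on }[1,8],\qquad F'\le-\tfrac12\ \text{ on }[8,9.5],\qquad F'(t)=t-10\ \text{ for }t\ge9.5 .$$

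The map $T(t)=t-F'(t)$ is nondecreasing and fixes $\pm10$. Choose $\chi\in C_c^\infty(4,8)$ with $0\le\chi\le1$ and $\chi=1$ on $[5,7]$. Choose $\beta\in C_c^\infty(-1,1)$ with $\beta=1$ near $0$.

Let $R$ be the rotation of the plane through $\pi/2$. For each $j\ge1$ introduce coordinates

$$x=[t,u,z]_j:=\big(R^j(t,u-10),\,z\big).$$

The set $u=0$, $|t|\le10$ is called face $j$. The faces repeat with period four, and $[10,0,z]_j=[-10,0,z]_{j+1}$. Let $t^{(j)},u^{(j)}$ denote the first two of these coordinates, and put $b_j=\chi(t^{(j)})\beta(u^{(j)})$. For $x=(\xi_1,\xi_2,z)$ define

$$f=F(\xi_1)+F(\xi_2)+\tfrac14z^2\sum_{j=1}^4b_j,\qquad c^{0}=\sum_{j=1}^4u^{(j)}b_j .$$

Near face $j$, in its own coordinates,

$$f=F(t)+F(u-10)+\tfrac14\chi(t)z^2,\qquad c^0=\chi(t)u . \tag{4.1}$$

In particular $\partial f/\partial u=0$ on the face.

Fix $z_1\in(0,1]$ so small that, for $|z|\le z_1$, we have $|\chi'|z^2/4\le\frac12$ and the Hessian of $F(t)+\frac14\chi(t)z^2$ is at most $I$. This is possible because $F''=0$ on the support of $\chi$. If $x$ and $x+s$ lie on one face and have heights in $[0,z_1]$, then

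$$f(x+s)\le f(x)+g(x)^Ts+\tfrac12\|s\|_2^2 . \tag{4.2}$$

Take $x_1=[-10,0,z_1]_1$.

*The induction.* We construct

$$c=c^0+\sum_j(h_j+\tilde h_j),\qquad \|h_j\|_{C^j}\le2^{-j},\quad\|\tilde h_j\|_{C^j}\le2^{-j}, \tag{4.3}$$

so that $c\in C^\infty$. No choice will alter $c$ near an iterate already visited. Hence the decisions of the rule during the construction are also its decisions on the final problem.

Pass $j$ begins at $p_j=[-10,0,z_j]_j$, where $z_j>0$, and takes place in
$$\Pi_j=\{[t,0,z]_j:\ |t|\le10,\ 0\le z\le z_j\}.$$
Let $K_j$ be the compact set formed by the iterates before pass $j$ and the supports of $h_i,\tilde h_i$ for $i<j$. We maintain

$$K_j\subset\{z>z_j/2\},\qquad K_j\cap\Pi_j=\emptyset . \tag{4.4}$$

This holds for $j=1$, because $K_1$ is empty.

*The climb.* Let $S_j=\{[t,0,z_j]_j:-10\le t\le2\}$. Choose $\psi_j\in C_c^\infty$ equal to one near $S_j$, with support in $\{z>z_j/2\}\setminus K_j$. Fix a smooth $\gamma$ equal to one on $(-\infty,\frac13]$ and to zero on $[\frac23,\infty)$. Put

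$$h_j=\epsilon_j\,(t-4)\,\psi_j(x)\,\gamma(t-\tau_j), \tag{4.5}$$

where $\tau_j\in[-10,2]$ will be fixed later. Choose $\epsilon_j\in(0,1]$ so small that (4.3) holds for every such $\tau_j$.

If $j>1$, let $s_k\neq0$ be the step leading to $p_j$. The rule has chosen $\sigma_k$ before seeing $c(p_j)$, so we may also require

$$14\sigma_k\epsilon_j\le\tfrac12\|s_k\|_2^2\,\min\{1-\eta,2^{-j}\}. \tag{4.6}$$

While the iterate lies in $S_j$ with $t<2$, we present to the rule the function $c=\epsilon_j(t-4)$. Both gradients are then parallel to the $t$-axis, and $-10\le T(t)<3$. For either type of constraint, (2.1) changes only $t$, and gives

$$t^+=\min\{T(t)+\sigma_k\epsilon_j,\ 4\}\in[T(t),4]. \tag{4.7}$$

Suppose that $t<2$ forever. Then take $\tau_j=2$ and add no more terms to (4.3). All cluster points lie in $S_j$, where $c<0$ and $\nabla c\ne0$. This is case (i).

Otherwise let $q_0=[t_0,0,z_j]_j$ be the first point with $t_0\ge2$. Let $\tau_j$ be the largest earlier value of $t$ in this pass. We claim that

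$$t_0\ge\tau_j+1 . \tag{4.8}$$

This is clear if $\tau_j<1$. If $\tau_j\in[1,2)$, then (4.7) takes $\tau_j$ to a value at least $T(\tau_j)=\tau_j+1\ge2$, and this value is $t_0$.

With this $\tau_j$, the function (4.5) equals $\epsilon_j(t-4)$ near every iterate of the climb, as presented. By (4.8) it vanishes near every point with $t\ge t_0$.

*The descent.* Define $q_{i+1}=q_i-g(q_i)$. By (4.1) this keeps $u=0$ and reads

$$t^+=T(t)-\tfrac14\chi'(t)z^2,\qquad z^+=\big(1-\tfrac12\chi(t)\big)z .$$

For $2\le t\le8$ we have $\frac12\le t^+-t\le\frac32$. For $8\le t\le9.5$ we have $t+\frac12\le t^+\le10$. For $9.5\le t\le10$ we have $t^+=10$. Hence there is a first $N$ for which $q_N$ has $t=10$.

Since $t_0\le4$, some $q_i$ has $t\in[5,7]$, and there $z$ is halved. Thus $q_N=p_{j+1}$ with $0<z_{j+1}\le z_j/2$.

The points $q_0,\dots,q_{N-1}$ lie in $\Pi_j$, have $z\ge z_{j+1}$, and are not on face $j+1$. Choose $\tilde\psi_j\in C_c^\infty$ equal to one near these points. Let its support lie in $\{z>z_{j+1}/2\}$ and avoid $K_j$, $\Pi_{j+1}$ and the iterates of the climb. Put $\tilde h_j=\tilde\epsilon_j u\tilde\psi_j$, where $0<\tilde\epsilon_j\le2^{-j}$ is small enough for (4.3). With $e_t,e_u$ the coordinate vectors of face $j$,

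$$c(q_i)=0,\qquad\nabla c(q_i)=(\chi(t)+\tilde\epsilon_j)\,e_u\qquad(0\le i<N). \tag{4.9}$$

The vector $-g(q_i)$ is orthogonal to $e_u$. It therefore solves (2.1) for every $\sigma_k$, and the algorithm follows the points $q_i$ to $p_{j+1}$.

The sets $K_j$ and $\operatorname{supp}h_j$ lie in $\{z>z_j/2\}$, which does not meet $\Pi_{j+1}$. Together with the choice of $\tilde\psi_j$, this proves (4.4) for $j+1$.

*The ratios.* Except for the steps that lead to a point $p_j$, we have $v(x_k+s_k)\le\ell(x_k,s_k)$. For these steps (4.2) gives $r_k\ge1$. For the step leading to $p_j$ we have $\mathrm{Pred}_k=\frac12\|s_k\|_2^2$ and $v(p_j)=14\epsilon_j$. By (4.2) and (4.6), $r_k\ge\max\{\eta,1-2^{-j}\}$. So every step is accepted, as was assumed, and $\liminf r_k\ge1$.

The infeasible iterates are those of the climbs. They satisfy $\|\nabla c\|_2=\epsilon_j\ge v/14$, so the run has exponent 1.

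Finally, suppose that every climb ends. Then $z_j\to0$, and each pass has an iterate $q_i$ with $t\in[5,7]$. A subsequence of these converges to some $\bar x=[\bar t,0,0]_1$. By (4.1), (4.9) and continuity,
$$c(\bar x)=0,\qquad\nabla c(\bar x)=e_u,\qquad\nabla f(\bar x)=-e_t .$$
This is case (ii). □

Since $m=1$, the theorem applies equally to the $L_1$ and $L_2$ exact penalty functions. Since the trust region is inactive, it also applies to line search methods that use the same model and accept the unit step when $r_k\ge\eta$. It makes no claim about randomized rules or about every way of updating $B_k$.

## 5. Global convergence

We now return to general $n$ and $m$.

**Assumption 5.1.** *The functions $f$ and $c_i$ have locally Lipschitz gradients. Algorithm 2.1 uses Yuan's rule, and $\{x_k\}$ and $\{B_k\}$ are bounded.*

This is assumed in Lemmas 5.2–5.4. Let $\mathcal A$ be the set of accepted iterations, and let $\mathcal U$ be the set of iterations at which (2.3) holds.

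**Lemma 5.2.** *There is $M>0$ such that, whenever $v_k>0$,*

$$\mathrm{Pred}_k\ge(\sigma_k\theta(x_k)-M)\min\{\Delta_k,v_k\}. \tag{5.1}$$

*Moreover, if $\mu>0$ and some $d$ with $\|d\|_\infty\le1$ satisfies*

$$g_k^Td+\sigma_k\big(\ell(x_k,d)-v_k\big)\le-\mu, \tag{5.2}$$

*then $\mathrm{Pred}_k\ge\frac12\mu\min\{\Delta_k,1,\mu/M\}$.*

*Proof.* Choose $M$ so that $|d^TB_kd|\le M\|d\|_\infty^2$ for all $d$, and $|g_k^Td+\frac12d^TB_kd|\le M\|d\|_\infty$ for $\|d\|_\infty\le\sup_i v_i$. For (5.1), evaluate $\phi_k$ at $\min\{1,\Delta_k/v_k\}$ times a minimizer in (3.1). For the second claim, evaluate it at $\min\{\Delta_k,1,\mu/M\}\,d$. In both cases the bound follows from the convexity of $\ell(x_k,\cdot)$. □

The next lemma adapts the usual argument for unconstrained problems [11].

**Lemma 5.3.** *Let $\omega_k=1$ for all $k$, or $\omega_k=1/\sigma_k$ for all $k$, and suppose that $\sum_{\mathcal A}\omega_k\mathrm{Pred}_k<\infty$. Suppose that $N$ is a neighbourhood of $\bar x$, that $\mu>0$, and that*

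$$\omega_k\mathrm{Pred}_k\ge\mu\min\{\Delta_k,1\} \tag{5.3}$$

*for all large $k$ with $x_k\in N$. Then $\bar x$ is not a cluster point.*

*Proof.* Suppose that it is. By (5.3), the sum of $\Delta_k$ over $k\in\mathcal A$ with $x_k\in N$ is finite. So the moves that start in $N$ have finite total length, and $x_k\in N$ for all large $k$. Thus $\sum_{\mathcal A}\Delta_k<\infty$. Since $\omega_k$ is bounded above, $\mathrm{Pred}_k\ge\mu'\min\{\Delta_k,1\}$ for some $\mu'>0$ and all large $k$.

If $\mathcal U$ were infinite, then $\delta_k\sigma_k\to0$, and this bound would contradict (2.3). Hence $\sigma_k$ is eventually constant. The actual and predicted reductions then differ by $O(\|s_k\|^2)$ for $\|s_k\|_\infty\le1$. So all sufficiently short steps are accepted, and $\Delta_k$ is bounded away from zero.

Each rejection divides the radius by at least four, so $\mathcal A$ is infinite. This contradicts $\sum_{\mathcal A}\Delta_k<\infty$. □

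**Lemma 5.4.** *If $\{\sigma_k\}$ is bounded, every cluster point is a Kuhn–Tucker point. If $\sigma_k\to\infty$ and $v_k\not\to0$, every cluster point is an infeasible stationary point.*

*Proof.* In the first case $\sigma_k$ is eventually constant, so $\sum_{\mathcal A}\mathrm{Pred}_k<\infty$. We apply Lemma 5.3 with $\omega_k=1$. Near an infeasible point, the failure of (2.3) gives (5.3). At a feasible point $\bar x$ that is not a Kuhn–Tucker point, there is $d$ with $\|d\|_\infty\le1$, $\ell(\bar x,d)=0$ and $g(\bar x)^Td<0$. By continuity (5.2) holds near $\bar x$, and again (5.3) follows.

In the second case put $\Psi_k=v_k+(f_k-\inf_if_i)/\sigma_k\ge0$. This sequence is nonincreasing, and it decreases by at least $\eta\,\mathrm{Pred}_k/\sigma_k$ for $k\in\mathcal A$. Hence $\sum_{\mathcal A}\mathrm{Pred}_k/\sigma_k<\infty$. Also $v_k$ converges, as in [13, Lemma 4.2], so every cluster point $\bar x$ is infeasible. If $\theta(\bar x)>0$, then (5.1) gives (5.3) with $\omega_k=1/\sigma_k$, which is a contradiction. □

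**Theorem 5.5.** *Let Assumption 5.1 hold, and let $B_k\succeq bI$ for some $b>0$ and all $k$. Suppose that the run has an exponent $\alpha<1$, which is the case if the $c_i$ are real analytic. Then every cluster point is weakly stationary. If $m=m_e$, every cluster point is stationary.*

*Proof.* By Lemma 5.4 we may assume that $\sigma_k\to\infty$ and $v_k\to0$.

Let $k\in\mathcal U$ be large. From (2.3) and (5.1),
$$\theta(x_k)\le\delta_k+M/\sigma_k=O(1/\sigma_k),$$
so (3.2) gives $v_k=O(\sigma_k^{-1/\alpha})$. The strong convexity of $\phi_k$ and (2.3) give $\frac b2\|s_k\|_2^2\le\mathrm{Pred}_k=O(1/\sigma_k)$. Since $P_{\sigma_k}(x_{k+1})\le P_{\sigma_k}(x_k)$,

$$P_{\sigma_{k+1}}(x_{k+1})-P_{\sigma_k}(x_{k+1})=\sigma_kv_{k+1}\le\sigma_kv_k+f_k-f_{k+1}=O\big(\sigma_k^{1-1/\alpha}+\sigma_k^{-1/2}\big). \tag{5.4}$$

The parameter doubles at each $k\in\mathcal U$, so these increases have a finite sum. The values $P_{\sigma_k}(x_k)$ are bounded below. Hence $\sum_{\mathcal A}\mathrm{Pred}_k<\infty$.

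Let $\bar x$ be feasible and not a Kuhn–Tucker point. By Lemma 5.3, it suffices to prove (5.3) with $\omega_k=1$ in the following two cases.

*MFCQ holds at $\bar x$.* Combine a linearized feasible descent direction with the direction given by MFCQ. This yields $\bar d$ with $\|\bar d\|_\infty<1$ and $g(\bar x)^T\bar d<0$ that satisfies the linearized constraints with all inequalities strict. By linear independence, $\bar d$ extends to a continuous solution $d(x)$ of the linearized equalities at points $x$ near $\bar x$. There $\ell(x,d(x))=0$. So (5.2) holds with $\mu$ independent of $\sigma_k$, and (5.3) follows.

*$m=m_e$ and $\bar x$ is not singular.* Now $\theta\ge\theta_0>0$ at infeasible points near $\bar x$. At such a point, a minimizer in (3.1) has length at most $v(x)$, and it reduces the violation to at most
$$(1-\theta_0)v(x)+O(v(x)^2)\le(1-\theta_0/2)v(x).$$
By repeating this step we see that every $x$ near $\bar x$ is within distance $\kappa_0v(x)$ of the feasible set, where $\kappa_0=2/\theta_0$.

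Choose $\bar d$ with $\|\bar d\|_\infty<1$, $A(\bar x)^T\bar d=0$ and $g(\bar x)^T\bar d=-3\mu<0$. For $x_k$ near $\bar x$, let $y$ be a nearest feasible point. Apply the distance bound to $y+t\bar d$, divide by $t$, and let $t\downarrow0$ along a subsequence. We obtain $d$ with

$$A(y)^Td=0,\qquad\|d-\bar d\|_\infty\le\kappa_0\|A(y)^T\bar d\|_\infty .$$

If $x_k$ is close enough to $\bar x$, then $\|d\|_\infty\le1$ and $g_k^Td\le-2\mu$. Since $\|x_k-y\|_\infty\le\kappa_0v_k$, we also have $\ell(x_k,d)-v_k\le Cv_k$ for a constant $C>0$.

If $C\sigma_kv_k\le\mu$, then (5.2) holds. Otherwise (5.1) gives $\mathrm{Pred}_k\ge\frac12\theta_0\min\{\sigma_k\Delta_k,\mu/C\}$ for large $k$. In both cases (5.3) holds with a suitable constant. □

**Corollary 5.6.** *For Yuan's rule, case (ii) of Theorem 4.1 occurs, with $\sigma_k\to\infty$ and $v_k\to0$. Hence Theorem 5.5 is false for $\alpha=1$, even with $C^\infty$ data and $B_k=I$.*

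*Proof.* The run has a cluster point that is not weakly stationary. Lemma 5.4 then forces $\sigma_k\to\infty$ and $v_k\to0$, which excludes case (i). □

## 6. Polynomial examples

Both examples have a single constraint $c(x)=0$, and both apply to Algorithm 2.1 of [13] exactly as printed. The first uses the initial parameters of the numerical tests in [13].

**Theorem 6.1.** *Let*

$$f(t,z)=-t+\tfrac38t^3-2(1-t)z-tz^4,\qquad c(t,z)=tz+(1-t)^2z^2 .$$

*Take $x_1=(0,0.1)$, $\sigma_1=\Delta_1=10$ and $\delta_1=0.01$. There is a bounded sequence of positive definite matrices $B_k$ for which Yuan's algorithm has $r_k>1/3$ for all $k$, and $x_{2k}\to(1,0)$. This point is not weakly stationary.*

*Proof.* Suppose that the current point is $(0,z)$ with $0<z\le0.1$, $\sigma=1/z$ and $\delta=z^2$. This holds at $k=1$. Put $y=z/2$. At this point $c=z^2$ and $\nabla f+\sigma\nabla c=(-z^4,0)^T$. Take

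$$B=\begin{pmatrix}z^4+y^2&y\\y&1\end{pmatrix},\qquad s=(1,-y)^T .$$

Then $Bs=(z^4,0)^T$ and $c+\nabla c^Ts=z-2z^2>0$. So $s$ solves (2.1), with $\mathrm{Pred}=z^4/2$. The actual reduction is $\frac18-z+y^4>\mathrm{Pred}$. The right side of (2.3) is $z^3$, so the test holds. We arrive at $(1,y)$ with $\sigma=1/y$ and $\delta=y^2$.

At this point $c=y$, $\nabla c=(y,1)^T$ and $\nabla f=(\frac18+2y-y^4,\,-4y^3)^T$. Take

$$B=\operatorname{diag}(\tfrac18+2y+3y^4,\ 1),\qquad s=(-1,0)^T .$$

Then $c+\nabla c^Ts=0$ and $\nabla f+Bs+4y^3\nabla c=0$, where $4y^3<\sigma$. So $s$ solves (2.1), and

$$\mathrm{Pred}=\tfrac{17}{16}+y-\tfrac52y^4,\qquad r=\frac{\frac38+y-y^4}{\mathrm{Pred}}>\frac13 .$$

The test (2.3) fails, and we are back in the initial situation with $z$ halved. The radius never decreases, so both steps lie inside the trust region.

At $(1,0)$ we have $c=0$, $\nabla c=(0,1)^T$ and $\nabla f=(\frac18,0)^T$. □

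In the second example all hypotheses of Theorem 5.5 hold. Each doubling of $\sigma$ sends the iterates from one well of $P_\sigma$ to another, and the distance between the wells does not tend to zero.

**Theorem 6.2.** *For $x=(t,y,z)$ let*

$$f=-\tfrac18z^8+\tfrac12z^9t^2-9z^7ty-\tfrac72z^5y^2+2zy^4,\qquad c=\tfrac1{16}z^{16}+8z^{15}ty .$$

*Let $B_k=I$ and $\Delta_1\ge1$, let $\sigma_1$ be sufficiently large, and let $0<\delta_1\le\sigma_1^{-2}$. For a nonempty open set of starting points, Yuan's algorithm generates a bounded sequence with $r_k\ge1$ for all $k$, and every point of $[-1,1]\times\{(0,0)\}$ is a cluster point.*

*Proof.* A *stage* is a maximal sequence of iterations with one value of $\sigma$. Within a stage put

$$\zeta=\sigma^{-1/8},\qquad Y=y/z^2,\qquad w=\sigma z^8 .$$

Let $D$ be the set where $z>0$, $|t|\le2$, $|Y|\le2$ and $\frac12\le w\le3$. All $O$-terms have absolute constants and are valid on a slightly larger box. We take $\sigma_1$ so large that $\zeta$ is as small as required.

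On $D$ we have $c=z^{16}(\frac1{16}+8ztY)>0$, and

$$P_\sigma=-\tfrac18z^8+\tfrac\sigma{16}z^{16}+z^9V,\qquad V=\tfrac12t^2+(8w-9)tY-\tfrac72Y^2+2Y^4 .$$

Therefore

$$\nabla P_\sigma=\big(z^9V_t,\ z^7V_Y,\ z^7(w-1+O(\zeta))\big), \tag{6.1}$$

where
$$V_t=t-(9-8w)Y,\qquad V_Y=8Y^3-7Y+(8w-9)t .$$

The vector $s=-\nabla P_\sigma$ has length $O(\zeta^7)$, and $\nabla c^Ts=O(\zeta^{22})$. The linearized constraint stays positive, so $s$ solves (2.1) and $\mathrm{Pred}=\frac12\|s\|_2^2$. Since $\nabla^2P_\sigma=O(\zeta^5)$, we have $r=2+O(\zeta^5)$. For the same reason, a nonzero step is followed within the stage by a nonzero step. The iteration is

$$t^+=t-z^9V_t,\qquad Y^+=Y-z^5\big(V_Y+O(\zeta)\big),\qquad w^+=w-8wz^6\big(w-1+O(\zeta)\big). \tag{6.2}$$

The right side of (2.3) is $O(\zeta^{24})$. By (6.1), the test can hold in $D$ only if

$$w=1+O(\zeta),\qquad t=Y+O(\zeta),\qquad Y(Y^2-1)=O(\zeta). \tag{6.3}$$

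Consider a stage that starts in the open set

$$|t-1|<0.01,\qquad|Y-1|<0.01,\qquad|w-2|<0.01,\qquad z>0. \tag{6.4}$$

We first show by induction that it remains in $D$. By (6.2), $w$ stays in $[0.99,2.01]$. After $O(\zeta^{-6})$ iterations it enters $[0.99,1.01]$ and stays there. Until then $t$ changes by only $O(\zeta^3)$, so $t\in[0.98,1.02]$. If $|Y|\ge1.5$, then $|8Y^3-7Y|\ge16.5$ while $|(8w-9)t|<15$, so $|Y|$ decreases. Hence $|Y|\le1.6$ throughout. Once $w\in[0.99,1.01]$, the number $t^+$ is a convex combination of $t$ and $(9-8w)Y$, and the latter has modulus below 2. Thus the stage remains in $D$. These bounds also give

$$(8w-9)t\ge-2.16\qquad\text{throughout the stage.} \tag{6.5}$$

Next we show that $Y$ changes sign. During the first $\lceil\zeta^{-5}\rceil$ iterations $w\ge1.98$, so the stage does not end and $(8w-9)t\ge6.7$. For $Y\ge-1$ we have $8Y^3-7Y\ge-3$. Hence $Y$ falls by at least $3\zeta^5$ per iteration while $Y\ge-1$, and it passes below $-1$ within these iterations.

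On $[-0.6,-0.5]$ we have $8Y^3-7Y\ge2.4$. By (6.2) and (6.5), $Y$ decreases whenever it lies in this interval. Its increments are $O(\zeta^5)$, so $Y\le-0.5$ for the rest of the stage.

The stage must end. Otherwise the failure of (2.3) would make $P_\sigma$ decrease by a fixed positive amount at each iteration, within the compact set $D$.

By (6.3) the stage ends at $(t,Y,w)=(-1,-1,1)+O(\zeta)$. After $\sigma$ is doubled, the next stage starts at $(-1,-1,2)+O(\zeta)$. This lies in the image of (6.4) under $(t,y)\mapsto(-t,-y)$, a map that preserves $f$ and $c$. So the argument repeats indefinitely.

Consequently $\sigma_k\to\infty$ and $(y_k,z_k)\to0$. The coordinate $t_k$ approaches $1$ and $-1$ alternately, with increments that tend to zero. Every point of $[-1,1]$ is therefore a cluster point of $\{t_k\}$. □
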